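\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Multi-index matching problems with site disorder for which the random link approximation is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the matching of $m\ge3$ sets of random points with the random link model, in which all costs are independent. Under three conditions on the cheap matches (homogeneity, small codegrees and stability in cut norm), we prove that the two models have the same grand canonical free energy at every fugacity and every temperature on the scale of the cheapest matches. They also have the same optimum when costs are capped on that scale. Replica symmetry is not assumed. The conditions hold for springs with a short rest length on a torus of dimension $d\ge m$, for triangles of maximal geodesic perimeter on a sphere of dimension $d\ge2$, and for minimal quadratic matching on a torus as $d\to\infty$. On spheres of dimension $d\ge6$ we remove the cap and identify the leading finite size correction to the maximal matching with the random link optimum.
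\end{abstract}

\maketitle

\section{Introduction}

An instance of the $m$-index matching problem consists of $m$ sets of $N$ objects and a cost for every match, that is, for every choice of one object from each set. The task is to divide the objects into $N$ matches with the best total cost. Statistical physics studies two ensembles of instances. With link disorder the $N^m$ costs are independent. With site disorder the objects are random points of a domain and the cost is a function of their positions, so that $mN$ points determine all $N^m$ costs.

Since the work of M\'ezard and Parisi \cite{mp}, the first ensemble has served as an approximation to the second. For minimal Euclidean matching with $m=2$, simulations indicate that the approximation is good but inexact in fixed dimension, and that it gives the correct $1/d$ term in high dimension \cite{hbm}. For $m=2$ the link model is replica symmetric and can be solved by local arguments \cite{aldous}.

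For $m\ge3$, the cavity analysis of Martin, M\'ezard and Rivoire \cite{mmr} predicts a frozen glass phase in the link model. In such a phase there is no reason for local structure to determine the free energy. Rigorous work includes the order of magnitude of the link optimum \cite{fknp}, correlation decay at small fugacity \cite{syz}, and second moment computations for random regular hypergraphs in parts of the parameter range \cite{li}. We know of no result that identifies a geometric model with the link model throughout the low temperature region.

Dean and Lancaster \cite{dl} asked whether site disorder leads to the same behavior as link disorder. Their functional formalism gives the free energy at fixed temperature, where they found no transition. On a homogeneous closed domain their order parameter is constant, and the optimum per match is, to leading order, the energy of the best single match. The comparison with link disorder is therefore decided at the next order, on the energy scale of the cheapest matches through a point. This scale vanishes as $N\to\infty$.

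In this paper we prove that on this scale the two kinds of disorder have the same thermodynamics, provided that the cheap matches satisfy conditions (A)--(C) below. Theorem 1 is stated in the grand canonical ensemble used in \cite{mmr}, in which a point may stay unmatched at a finite price. We verify the conditions for three pairwise potentials, two of them in fixed dimension. For one of these, maximal geodesic triangles on a sphere of dimension at least six, Theorem 2 treats the original problem in which every point must be matched. We do not evaluate the link free energy or prove the predictions of \cite{mmr}. The theorems show that any transition in the link free energy also occurs in these geometric models, at the same scaled parameters.

The proof is an interpolation in the spirit of \cite{interp}, with errors measured in the cut norm \cite{fk}. Its main step replaces independent points by clusters of coincident points without changing the free energy. This step draws on subsampling arguments for constraint problems \cite{afkk} and on the idea of a gradient of low complexity \cite{eldan}. The passage to full matchings follows the pattern of iterative absorption \cite{gklo}.

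\section{Model and general solution}

Fix $m\ge3$. Each of the $m$ sets consists of $N$ points drawn independently from a probability measure $p$ on a standard Borel space $\mathcal D$. A match $x=(x_1,\dots,x_m)$ has an energy $V(x)$, which is to be minimized. We allow $\mathcal D$, $p$ and $V$ to depend on $N$. A {\em matching} $M$ is any collection of disjoint matches, and it is {\em full} if it has $N$ of them. We measure energy by the {\em rank}
\begin{equation}
\xi(x)=N^{m-1}\,p^{\otimes m}\{x':V(x')\le V(x)\}.
\end{equation}
In the link model the $N^m$ ranks are instead independent and uniform on $[0,N^{m-1}]$.

For a weight function $w\ge0$ define, in either model,
\begin{equation}
Z_N(w)=\sum_M\prod_{x\in M}w(\xi(x)),\qquad
Y_N(w)=\max_M\sum_{x\in M}w(\xi(x)).
\end{equation}
When the weight is $ze^{-\beta V}$, $Z_N$ is the grand canonical partition function. When it is $(\lambda-V)_+$, the quantity $\lambda N-Y_N$ is the optimum over full matchings for the capped energy $\min(V,\lambda)$.

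Let $\pi_s$ be the law $p^{\otimes m}$ conditioned on $\xi\le s$. The cut norm of a signed measure on a product space is
\[
\|\mu\|_\square=\sup_{A_1,\dots,A_m}|\mu(A_1\times\dots\times A_m)|.
\]
It bounds $|\int\prod_af_a(x_a)\,d\mu|$ whenever $0\le f_a\le1$. Our conditions are as follows, with limits taken as $N\to\infty$.

\begin{itemize}
\item[(A)] {\em Homogeneity.} Given any value of any one of the $m$ points, $\xi$ is uniform on $[0,N^{m-1}]$.
\item[(B)] {\em Small codegrees.} For fixed $s>0$ and each set of indices $I$ with $2\le|I|\le m-1$, the quantity $N^{m-|I|}\,\Prob(\xi\le s\mid x_I)$ tends to zero in $\pi_s$-probability.
\item[(C)] {\em Stability.} For fixed $s,s'>0$, $\|\pi_s-\pi_{s'}\|_\square\to0$.
\end{itemize}

Condition (B) says that cheap matches rarely share two points. Condition (C) says that tests applied separately to the $m$ points cannot tell a cheap match from a somewhat dearer one.

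\medskip\noindent{\bf Theorem 1.} {\em Let $m\ge3$ and let $w\ge0$ be integrable on $(0,\infty)$. There are constants $f_m(w)$ and $y_m(w)$ such that, whenever $w_N\ge0$ and $\int|w_N-w|\to0$,
\[
N^{-1}\ln Z_N(w_N)\to f_m(w),\qquad N^{-1}Y_N(w_N)\to y_m(w)
\]
in $L^1$. The same limits hold for the link model and for every site model satisfying (A), (B) and (C).}
\medskip

The rest of this section is the proof. We use the Efron--Stein inequality, maximal inequalities and the contraction principle from \cite{blm}, and the Mecke and differentiation formulas for Poisson processes from \cite{lp}.

\medskip\noindent{\em Reductions.} Let $G$ be a finite $m$-partite hypergraph with weights $w_e\ge0$, parallel edges being allowed. Write $Z(G)$ for its matching partition function and $\langle\cdot\rangle$ for the Gibbs average. For a set of vertices $P$, let $\chi_P$ be the indicator that none of them is matched. Removing vertices can only decrease $Z$, so $0\le\partial\ln Z/\partial w_e\le1$. Hence
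\begin{equation}
|\ln Z(G)-\ln Z(G')|\le\sum_e|w_e-w'_e|,
\label{lip}
\end{equation}
where an absent edge has weight zero. The same bound holds for $Y$.

Since $\E\sum_xw(\xi(x))\le N\int w$, it suffices to treat a fixed step function. Let $w$ equal $u_j$ on $(s_{j-1},s_j]$, where $0=s_0<\dots<s_J=S$, and let it vanish beyond $S$. The statement for $Y_N$ follows from that for $Z_N$ on letting $\beta\to\infty$ in
\[
0\le\beta^{-1}\ln Z_N(e^{\beta w}1_{[0,S]})-Y_N(w)\le\beta^{-1}(\ln2)\,\#\{x:\xi(x)\le S\}.
\]

Deleting a vertex whose edges have total weight $u$ changes $\ln Z$ by at most $\ln(1+u)\le\sqrt u$. The Efron--Stein inequality, applied to the points or to the $N$ slices of the link array, gives $\Var\ln Z_N\le mN\int w$. So only $\E\ln Z_N$ has to be computed. By Eq.~(\ref{lip}) we may replace each set by a Poisson process of intensity $Np$, with an error $O(\sqrt N)$. In this section, constants $C$ depend only on $m$, $w$ and any subscripts shown.

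\medskip\noindent{\em Independent links.} Put $\omega=\sum_j(s_j-s_{j-1})\delta_{u_j}$. Let $\rho\ge0$ be a function on the $m$-tuples of $m$ finite vertex sets. On each tuple $e$ place, independently, a Poisson process of parallel edges whose weights have intensity $\rho(e)\omega$. Let $\Phi(\rho)$ be the resulting value of $\E\ln Z$, which increases with $\rho$. Let $\phi_b$ be its value when each set has $b$ vertices and $\rho=b^{1-m}$.

We also need the following construction. Let $n=kb$, and let $H$ be an $m$-partite hypergraph with $|H|$ edges, counted with multiplicity. Replace every vertex of $H$ by $n$ copies. On a tuple of copies, let $\rho_H$ be $bn^{-m}$ times the multiplicity of the underlying tuple in $H$.

\medskip\noindent{\bf Lemma 1.} {\em
(i) $\Phi$ is concave in the row $\rho(v,\cdot)$ of any one vertex $v$.

(ii) For every $\delta>0$, $|\Phi(\rho)-\Phi(\rho')|\le\delta\|\rho-\rho'\|_1+C_\delta\|\rho-\rho'\|_\square$.

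(iii) If all degrees of $H$ are at most $k$, then $\Phi(\rho_H)\ge|H|(\phi_b-C\sqrt b)$.}

\medskip\noindent{\em Proof.} Adding to $G$ a vertex with row $\varrho$ multiplies $Z$ by $1+\sum u\langle\chi_P\rangle$. The sum is over the new edges, $u$ is the weight of an edge and $P$ consists of its other $m-1$ vertices. Since $\ln(1+y)=\int_0^\infty e^{-r}(1-e^{-ry})\,dr/r$, the mean increase of $\ln Z$ given $G$ is
\begin{equation}
h_G=\int_0^\infty\frac{dr}{r}\,e^{-r}
\Big[1-\exp\Big(-\sum_P\varrho(P)\int\omega(du)\big(1-e^{-ru\langle\chi_P\rangle}\big)\Big)\Big].
\label{cavity}
\end{equation}
This is concave in $\varrho$, which proves (i).

For (ii) we have $\partial\Phi/\partial\rho(e)=\E\int\ln(1+u\langle\chi_e\rangle)\,\omega(du)$. Approximate the integral within $\delta$ by a polynomial in $\langle\chi_e\rangle\in[0,1]$. The power $\langle\chi_e\rangle^j$ is an average of indicators $1\{e\subset U\}$, where $U$ is the set of vertices unmatched in all of $j$ independent replicas. Its sum against $\rho-\rho'$ is thus bounded by the cut norm. Now integrate along the segment from $\rho$ to $\rho'$.

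For (iii), give each vertex of $H$ a list of $k$ slots, and put its edges in distinct slots. Let each copy of that vertex choose a slot uniformly and independently. Define $\rho^*=b^{1-m}$ on tuples whose members all chose the same edge, and $\rho^*=0$ elsewhere. Then $\E\rho^*=\rho_H$. The choice made by a copy affects only its own row. Applying (i) and Jensen's inequality to one copy at a time therefore gives $\Phi(\rho_H)\ge\E\Phi(\rho^*)$.

The system $\rho^*$ consists of $|H|$ disjoint blocks. The $m$ parts of a block have independent sizes with mean $b$ and variance at most $b$. By Eq.~(\ref{lip}), each block contributes $\phi_b+O(\sqrt b)$. \hfill$\square$
\medskip

Taking for $H$ a bundle of $k$ parallel edges gives $\phi_{kb}\ge k(\phi_b-C\sqrt b)$. Equation (\ref{lip}) gives $|\phi_{n+1}-\phi_n|\le C$. It follows that $f=\lim\phi_n/n$ exists. In the link model each tuple carries an edge with probability $SN^{1-m}$. Replacing these Bernoulli variables by Poisson variables changes $\E\ln Z$ by $O(N^{2-m})$. So $f$ is the limit for the link model, and we must show that it is also the limit for the site model.

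\medskip\noindent{\em First step: forgetting the exact ranks.} Fix $K\ge S$. Call a match {\em good} if $\xi\le K$ and all the quantities in (B), with $s=K$, are at most $\eta$. By (B) we can choose $\eta=\eta_N\to0$ so that the set $\mathcal E$ of good matches has $\pi_K(\mathcal E)\ge1-\eta$. For every $x_I$ we then have
\begin{equation}
\E\,\#\{\text{good matches extending }x_I\text{ by Poisson points}\}\le
\begin{cases}K,&|I|=1,\\ \eta,&2\le|I|\le m-1.\end{cases}
\label{codeg}
\end{equation}

For $0\le t\le1$, let $G_t$ have the good matches as edges. Independently, each has weight $w(\xi)$ with probability $1-t$, and weight $w(\xi')$ with probability $t$, where $\xi'$ is a new uniform variable on $[0,K]$. By Eq.~(\ref{lip}), $\E\ln Z(G_0)=\E\ln Z_N+o(N)$.

Let $G_t+x$ be obtained by inserting $m$ new points $x_1,\dots,x_m$, with all their good matches except $x$ itself. Differentiation and the Mecke formula give
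\begin{equation}
\frac{d}{dt}\E\ln Z(G_t)=N\sum_j\int\E\ln\Big(1+u_j\frac{Z(G_t)}{Z(G_t+x)}\Big)\,\mu_j(dx),
\label{deriv}
\end{equation}
where $\mu_j$ is the restriction to $\mathcal E$ of $(s_j-s_{j-1})\pi_K-s_j\pi_{s_j}+s_{j-1}\pi_{s_{j-1}}$, the last term being absent for $j=1$. The total variation of $\mu_j$ is at most $2S$, and $\|\mu_j\|_\square\to0$ by (C).

For each $x$, two things hold with probability $1-O(K\eta)$. First, no edge of $G_t+x$ contains two new points. This is immediate from Eq.~(\ref{codeg}). Second, edges through different new points are disjoint. Indeed, there are on average at most $K$ edges joining $x_a$ to old points. An edge that joins $x_{a'}$ to old points and meets one of these extends a prescribed set of between $2$ and $m-1$ points, so Eq.~(\ref{codeg}) applies again.

When both things hold,
\[
\frac{Z(G_t+x)}{Z(G_t)}=\Big\langle\prod_{a=1}^mA_a(x_a)\Big\rangle,\qquad
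A_a(x_a)=1+\sum_Pw_{(x_a,P)}\chi_P,
\]
where $P$ runs over tuples of old points. Since $\E\sum_Pw_{(x_a,P)}\le\int w$, replacing each $A_a$ by $\min(A_a,B)$ changes the integrand of Eq.~(\ref{deriv}) by $O(1/B)$. We then approximate $\ln(1+u_j/y)$ uniformly on $[1,B^m]$ by a polynomial in $y$.

The random choices that fix the weight of $(x_a,P)$ can be indexed by $(a,P)$ and made before $x$ is given. Condition on them, on $G_t$ and on the replicas. Each monomial is then a product of bounded functions of the separate $x_a$, and its integral against $\mu_j$ tends to zero. Hence Eq.~(\ref{deriv}) is $o(N)$, uniformly in $t$.

Given the points, the weights of $G_1$ are independent. Passing from Bernoulli to Poisson edges costs $O(K^{-2})$ for each good match, and there are on average at most $KN$ good matches. With $q=K^{-1}1_{\mathcal E}$, evaluated on the random points, we obtain
\begin{equation}
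\limsup_{N\to\infty}N^{-1}\big|\E\ln Z_N-\E\Phi(q)\big|\le C/K.
\label{stepone}
\end{equation}

One inequality now follows. The position of a point affects only its own row of $q$. By Lemma 1(i), averaging $q$ over the positions, one point at a time, increases $\E\Phi$. The result is the constant $\int q\,dp^{\otimes m}\le N^{1-m}$. Therefore $\E\Phi(q)\le\phi_N+O(\sqrt N)$, and $\limsup N^{-1}\E\ln Z_N\le f$.

\medskip\noindent{\em Second step: clustering the points.} For the opposite inequality we want to use Lemma 1(iii), which needs many vertices with identical rows. Fix $n\ge2$, and let each point, now called a {\em site}, carry several vertices. In each set, the sites with $j$ vertices form independent Poisson processes of intensity $\nu_jNp$, where
\[
j\nu_j=\binom{n-1}{j-1}t^{j-1}(1-t)^{n-j},\qquad 1\le j\le n.
\]
The mean density of vertices is always $Np$. Evaluate $q$ at the sites of the vertices and put $F(t)=\E\Phi(q)$. At $t=0$ this is the model of Eq.~(\ref{stepone}), while at $t=1$ every site has $n$ vertices. We claim that
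\begin{equation}
\lim_{K\to\infty}\limsup_{N\to\infty}N^{-1}|F(1)-F(0)|=0.
\label{cluster}
\end{equation}

Single out one of the $m$ sets, and let $\mathcal V$ be the vertices of the others. For $x\in\mathcal D$ and $U\subset\mathcal V$ define
\[
g_U(x)=\sum_{P\subset U}q(x,P),\qquad
\zeta(x)=\sum_{P,P'\text{ sharing a site}}q(x,P)q(x,P').
\]
Given $P$, the tuples $P'$ on the same sites have total $q$-weight at most $n^{m-1}/K$. By Eq.~(\ref{codeg}), those sharing a given nonempty proper subset of its sites have mean total weight at most $\eta n^{m-1}/K$. Pairs with no common site contribute $(\E g_{\mathcal V})^2$ to $\E g_{\mathcal V}^2$. Thus, for large $N$,
\begin{equation}
\E g_{\mathcal V}(x)\le1,\qquad
\Var g_{\mathcal V}(x)\le\E\zeta(x)\le\kappa:=2n^{m-1}/K.
\label{moments}
\end{equation}
We take $K$ large enough that $\kappa\le1$.

Let $\Delta_j$ be the mean increase of $\ln Z$ when a site with $j$ vertices, at a position drawn from $p$, is added to the chosen set. Then $0\le\Delta_j\le Cj$. Since $\sum_jj\dot\nu_j=0$, this set contributes $N\sum_j\dot\nu_j(\Delta_j-j\Delta_1)$ to $F'(t)$. Let $h_G(x)$ be Eq.~(\ref{cavity}) with $\varrho=q(x,\cdot)$, and let $X_j$ be the sites of the chosen set that have $j$ vertices. The Mecke formula gives
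\begin{equation}
\nu_jN(\Delta_{j+1}-\Delta_j-\Delta_1)=\E\Big[\sum_{x\in X_j}h_G(x)-\nu_jN\int h_G\,dp\Big].
\label{sample}
\end{equation}

The function $h_G$ depends on $X_j$ in a way that we do not control. We show instead that the bracket is small for all the functions that $h_G$ could be. Given $\mathcal V$, let $\mathcal H$ be the class of functions (\ref{cavity}) obtained when $\langle\cdot\rangle$ is an arbitrary probability measure on the set of unmatched vertices in $\mathcal V$. This class does not depend on $X_j$. Let $X$ be the union of $X_j$ and an independent copy, and let $\varepsilon_x=\pm1$ record which copy contains $x$. Given $X$, these signs are independent and uniform. By Jensen's inequality, the absolute value of Eq.~(\ref{sample}) is at most $\E\sup_{h\in\mathcal H}\sum_{x\in X}\varepsilon_xh(x)$.

For $\Lambda\ge1$, the range $r>\Lambda$ contributes at most $e^{-\Lambda}$ to each $h(x)$. For $r\le\Lambda$, the contraction principle removes the outer function $1-e^{-y}$, which is $1$-Lipschitz on $y\ge0$. Expand $1-e^{-ru\langle\chi_P\rangle}$ in powers of $\langle\chi_P\rangle$. The absolute values of the coefficients sum to $e^{ru}-1$, and each power is an average of indicators $1\{P\subset U\}$. Hence
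\begin{equation}
\nu_jN|\Delta_{j+1}-\Delta_j-\Delta_1|\le2Ne^{-\Lambda}+C_\Lambda\mathcal R,\qquad
\mathcal R=\E\max_{U\subset\mathcal V}\Big|\sum_{x\in X}\varepsilon_xg_U(x)\Big|.
\label{rad}
\end{equation}

To bound $\mathcal R$, fix $X$, $\mathcal V$ and $0<\theta<1/6$. Form $U'$ by keeping each vertex of $U$ independently with probability $\theta$. Then $\theta^{1-m}g_{U'}(x)$ has mean $g_U(x)$ and variance at most $\theta^{1-m}\zeta(x)$. By Markov's inequality, some $U'$ satisfies
\[
|U'|\le3\theta|\mathcal V|,\qquad
\sum_{x\in X}|g_U(x)-\theta^{1-m}g_{U'}(x)|\le3\sum_{x\in X}\sqrt{\theta^{1-m}\zeta(x)}.
\]
Truncating $\theta^{1-m}g_{U'}$ at $g_{\mathcal V}$ only reduces this error. There are at most $(e/3\theta)^{3\theta|\mathcal V|}$ truncated functions, each with squared norm at most $\sum_{x\in X}g_{\mathcal V}(x)^2$. The maximal inequality for sums of random signs, the Cauchy--Schwarz inequality and Eq.~(\ref{moments}) give
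\[
\mathcal R\le CN\Big(\sqrt{\theta^{1-m}\kappa}+\sqrt{\theta\ln(1/\theta)}\Big)+C\sqrt N.
\]
Take $N\to\infty$, $K\to\infty$, $\theta\to0$ and $\Lambda\to\infty$, in this order. Every $\nu_j$ is positive for $0<t<1$, so Eq.~(\ref{rad}) shows that $\Delta_j-j\Delta_1\to0$ for each such $t$. Bounded convergence in $t$ proves Eq.~(\ref{cluster}).

\medskip\noindent{\em Third step: cutting into blocks.} Take $n=kb$ and $\kappa\le1/k$, and consider the model at $t=1$. Given the sites, form a hypergraph $H$ on them by giving each $m$-tuple of sites an independent Poisson multiplicity with mean $n^mq/b$. Then $\rho_H$ has conditional mean $q$, and $(1-\eta)N/b\le\E|H|\le N/b$. In particular, $\E\|\rho_H-q\|_1\le2N$.

The cut norm of $\rho_H-q$ is attained on a product of unions of sites. There it equals $b$ times the deviation of a Poisson variable from its mean. With $\ell$ sites there are at most $2^\ell$ such products, and $\E\ell=mN/n$. The maximal inequality for Poisson variables and the Cauchy--Schwarz inequality give
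\[
\E\|\rho_H-q\|_\square\le Cb\Big(\sqrt{\frac Nb\,\frac Nn}+\frac Nn\Big)\le\frac{2CN}{\sqrt k}.
\]

The degree of a site $x$ is conditionally Poisson with mean $kg_{\mathcal V}(x)$. By Eq.~(\ref{moments}), it has mean at most $k$ and variance at most $2k$. So all degrees can be brought down to $k$ by deleting on average at most $m(N/n)\sqrt{2k}$ edges. Parts (ii) and (iii) of Lemma 1 now give
\[
\frac{F(1)}N\ge\Big(1-\eta-m\sqrt{2/k}\Big)\frac{(\phi_b-C\sqrt b)_+}{b}-2\delta-\frac{C_\delta}{\sqrt k}.
\]
Combine this with Eqs.~(\ref{stepone}) and (\ref{cluster}). Let $N\to\infty$, then $K\to\infty$, then $k,b\to\infty$, and finally $\delta\to0$. We obtain $\liminf N^{-1}\E\ln Z_N\ge f$, which completes the proof of Theorem 1. \hfill$\square$

\section{Pairwise potentials on closed domains}

We now take $p$ to be uniform on the unit torus $\mathbb T^d$ or the unit sphere $\mathbb S^d$, and consider three fully connected pairwise potentials of the type introduced in \cite{dl}.

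\medskip\noindent{\bf Proposition.} {\em Conditions (A), (B) and (C) hold in the following cases.

(a) Springs: $\mathcal D=\mathbb T^d$ with fixed $d\ge m\ge3$, and $V=\sum_{a<a'}(|x_a-x_{a'}|-\ell)^2$ with fixed $0<\ell<1/4$.

(b) Maximal triangles: $m=3$, $\mathcal D=\mathbb S^d$ with fixed $d\ge2$, and $V=2\pi-l_1-l_2-l_3$, where $l_a$ is the geodesic length of the side opposite $x_a$.

(c) Minimal matching: $m\ge3$, $\mathcal D=\mathbb T^d$ with $d\to\infty$ and $N\ge d^d$, and $V=\sum_{a<a'}|x_a-x_{a'}|^2$.}

\medskip\noindent{\em Proof.} In each case $V$ has a continuous law and is invariant under a transitive group, which gives (A).

In (a) and (b), let $\pi^v$ be the law of a match conditioned on $V\le v$. Let $T$ be the Markov operator that draws $x_2,\dots,x_m$ from $\pi^v$ given $x_1$, and then redraws $x_1$ given these points. Thus
\[
(\varphi,T\varphi)=\E_{\pi^v}\big|\E_{\pi^v}[\varphi(x_1)\mid x_2,\dots,x_m]\big|^2.
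\]
By invariance, $T$ is diagonal in plane waves or spherical harmonics.

Condition (C) follows from two properties. The first is that $\pi^v$ has a weak limit as $v\to0$. The second is that the supremum of the eigenvalues of $T$ at frequencies above $\Lambda$ vanishes when $v\to0$ and then $\Lambda\to\infty$. To see this, let $Q$ be the heat semigroup at a small fixed time. If $0\le f_a\le1$, replacing $f_1$ by $Qf_1$ changes $\int\prod_af_a\,d\pi^v$ by at most $(\varphi,T\varphi)^{1/2}$, with $\varphi=f_1-Qf_1$. This is uniformly small, because $1-Q$ is small at low frequencies and $T$ is small at high frequencies. Do the same for each coordinate. The products $\prod_aQf_a$ form a bounded equicontinuous family, on which weak convergence is uniform.

\medskip\noindent{\em Springs.} For small $v$ the configuration lifts to $\mathbb R^d$. Its $\binom m2$ distances have a smooth positive joint density near the regular simplex. Given the distances, its position and orientation are uniform. So $\pi^v$ converges weakly, and $\Prob(V\le v)\sim cv^\gamma$ with $\gamma=m(m-1)/4$.

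A fixed rank corresponds to $\sqrt v\asymp N^{-2/m}$. With $i=|I|$, the quantity in (B) is therefore at most
\[
CN^{m-i}(\sqrt v)^{\binom m2-\binom i2}=O\big(N^{-(i-1)(m-i)/m}\big).
\]

Given the other points and all the distances, $x_1$ is uniform on a sphere of dimension $d-m+1\ge1$, whose radius is bounded below. The average of $e^{i{\bf k}\cdot x_1}$ over this sphere is $O((1+|{\bf k}'|)^{-1/2})$, where ${\bf k}'$ is the projection of ${\bf k}$ on a uniformly oriented subspace of dimension $d-m+2$. The corresponding eigenvalue of $T$ is at most $C\E(1+|{\bf k}'|)^{-1}$, which tends to zero as $|{\bf k}|\to\infty$. This is the estimate used by Bourgain for simplices \cite{bourgain1}.

\medskip\noindent{\em Maximal triangles.} Put $\gamma=(d-1)/2$. The density of the Gram matrix of three uniform unit vectors is proportional to $\det^{\gamma-1}$ \cite{muirhead}. In terms of the side lengths it becomes
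\begin{equation}
\frac{\Gamma(\gamma+1)^2}{\pi^{3/2}\Gamma(\gamma+\frac12)\Gamma(\gamma)}
\Big[4\sin\frac V2\prod_a\sin\Big(l_a+\frac V2\Big)\Big]^{\gamma-1}\prod_a\sin l_a.
\label{sides}
\end{equation}
As $V\to0$, the part after the constant is asymptotic to $(2V)^{\gamma-1}\prod_a\sin^\gamma l_a$. We may integrate this over $l_1,l_2$ by dominated convergence. For $d=2$ the bound needed is $\sin l_a/\sqrt{\sin\alpha_a}\le C\alpha_a^{-1/2}$, where $\alpha_a=\pi-l_a-V/2$.

In the limit the $\alpha_a$ are the angles of a plane triangle, and Dyson's circular integral for three points \cite{dyson} gives
\[
\int\prod_a\sin^\gamma\alpha_a\;d\alpha_1d\alpha_2=\frac{\pi^2}2\,8^{-\gamma}\,\frac{\Gamma(1+3\gamma/2)}{\Gamma(1+\gamma/2)^3}.
\]
Hence
\begin{equation}
\Prob(V\le v)\sim c_dv^\gamma,\qquad
c_d=\frac{\sqrt\pi\,\Gamma(1+\gamma)\,\Gamma(1+3\gamma/2)}{4^{\gamma+1}\,\Gamma(\gamma+\frac12)\,\Gamma(1+\gamma/2)^3}.
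\label{cd}
\end{equation}

By Scheff\'e's lemma, the law of $(l_1,l_2)$ under $\pi^v$ converges in total variation to a law with a density. Rotation invariance then gives weak convergence of $\pi^v$. The quantity in (B) is $s/N$ times the ratio of the conditioned and unconditioned densities of one side. This ratio is bounded in probability, so (B) holds.

The eigenvalue of $T$ on harmonics of degree $j$ is $\lambda_j=\E P_j(\cos\vartheta)$. Here $\vartheta$ is the distance from $x_1$ to its redrawn copy, and $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. It satisfies \cite{szego}
\begin{equation}
|P_j(\cos\vartheta)|\le\min\{1,\,C(j\sin\vartheta)^{-1/2}\}.
\label{gegen}
\end{equation}
The distances $l_2,l_2'$ from the two copies to $x_3$ are independent given $l_1$, so their joint law also converges to a law with a density. Moreover $\vartheta\ge|l_2-l_2'|$ and $\pi-\vartheta\ge|l_2+l_2'-\pi|$. Thus $1/\sin\vartheta$ is bounded in probability, and (C) follows.

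\medskip\noindent{\em Minimal matching.} Let $Q_I$ be the sum of the squared distances of the points $x_I$ from their centroid. The condition $\xi\le s$ reads $Q_{\{1,\dots,m\}}\le R_s^2$, where $R_s\asymp\sqrt d\,N^{-1/d}\to0$. So we may compute in $\mathbb R^d$. If $B_j$ is the volume of the unit ball in $j$ dimensions and $i=|I|$, the quantity in (B) equals
\begin{equation}
N^{m-i}B_{(m-i)d}\,(R_s^2-Q_I)^{(m-i)d/2}(m/i)^{d/2}.
\label{ext}
\end{equation}

Under $\pi_s$ the relative coordinates are uniform in a ball of dimension $(m-1)d$. Hence $Q_I/R_s^2\to(i-1)/(m-1)$ in probability. For $i=1$, Eq.~(\ref{ext}) equals $s$, which determines $R_s$. Using $B_j^{2/j}\sim2\pi e/j$, we find that the $(2/d)$-th power of Eq.~(\ref{ext}) tends to $m^{(i-1)/(m-1)}/i$. This is less than one for $1<i<m$, by strict concavity of the logarithm. So (B) holds.

Now take $I=\{2,\dots,m\}$. Given $x_I$, the point $x_1$ is uniform in a ball about their centroid, of squared radius $\varrho_s^2=m(R_s^2-Q_I)/(m-1)$. Since $R_{s'}^2/R_s^2=(s'/s)^{2/((m-1)d)}$, we have $(\varrho_{s'}/\varrho_s)^d\to s'/s$ in probability. The ratio of the densities of $x_I$ under $\pi_{s'}$ and $\pi_s$ is $(s/s')(\varrho_{s'}/\varrho_s)^d$. So these two laws of $x_I$ merge in total variation, and $\varrho_{s'}/\varrho_s\to1$.

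The centroid is uniform and independent of $Q_I$. For (C) it therefore suffices that the operators averaging over balls of radii $\varrho$ and $\varrho'$ differ in $L^2$ operator norm by at most $2|\ln(\varrho/\varrho')|$. This is a case of the dimension free bound in \cite{bourgain2}. The Fourier multiplier is $\hat g(\varrho|{\bf k}|)$, where $g$ is the even unimodal density of one coordinate in the unit ball, and $|u\hat g'(u)|\le\int|(yg(y))'|\,dy\le2$. \hfill$\square$
\medskip

We can now translate Theorem 1 into energies. In cases (a) and (b), where $\Prob(V\le v)\sim cv^\gamma$, put $v_N=(cN^{m-1})^{-1/\gamma}$. Then $V=v_Ng_N(\xi)$, where $g_N(\xi)\to\xi^{1/\gamma}$ and $g_N(\xi)\asymp\xi^{1/\gamma}$ uniformly. The theorem applies to the weights $ze^{-\hat\beta g_N}$ and $(\lambda-g_N)_+$, extended by zero beyond $N^{m-1}$. At inverse temperature $\hat\beta/v_N$, or with energies capped at $\lambda v_N$, these problems are thus equivalent to the link model with cost $\xi^{1/\gamma}$.

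This includes trimers of springs in a periodic three dimensional box. On $\mathbb S^3$ one has $\gamma=1$ and $c_3=3/(4\pi)$, so the limit is precisely the grand canonical model with uniform costs studied in \cite{mmr}.

In case (c), cheap matches have $V=v_N\xi^{1/\gamma}$, with $v_N=mR_1^2$ and $\gamma=(m-1)d/2$. Since $\gamma(\xi^{1/\gamma}-1)$ decreases to $\ln\xi$, the optimum with energies capped at $v_N(1+\lambda/\gamma)$ is
\[
Nv_N\Big[1+\frac{\lambda-y_m\big((\lambda-\ln\xi)_+\big)+o(1)}{\gamma}\Big].
\]
For every fixed $\lambda$, the link model therefore gives the exact $1/d$ correction to the capped problem.

\section{Full matchings on the sphere at zero and finite temperature}

We return to maximal triangles, and now require every point to be matched.

\medskip\noindent{\bf Theorem 2.} {\em Let $d\ge6$, $\gamma=(d-1)/2$ and $v_N=(c_dN^2)^{-1/\gamma}$, with $c_d$ given by Eq.~(\ref{cd}). Let $\mathcal L_N$ be the largest total geodesic perimeter of a full matching of three sets of $N$ independent uniform points on $\mathbb S^d$. Then
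\[
\lim_{N\to\infty}\frac{2\pi N-\mathcal L_N}{Nv_N}
=\lim_{N\to\infty}\frac1N\min_{M\ {\rm full}}\sum_{x\in M}\xi(x)^{1/\gamma}\in(0,\infty),
\]
where the right side refers to the three-index link model. For each $\hat\beta>0$, the quantity
\[
\frac1N\ln\sum_{M\ {\rm full}}\exp\Big(-\hat\beta\sum_{x\in M}V(x)/v_N\Big)
\]
has the same finite limit as its link counterpart with cost $\xi^{1/\gamma}$. All these limits are constants and hold in probability.}
\medskip

We must show that the few points left over by a partial matching can be matched cheaply, wherever they lie. In this section constants may depend on $d$. A collection of points is {\em balanced} if it has equally many from each set.

Let $\mathcal T_v$ be the set of triangles with $V\le v$ whose sides are all within $1/10$ of $2\pi/3$. Let $\tau\asymp v^\gamma$ be its probability, and let $\sigma$ be the law conditioned on it. By Eq.~(\ref{sides}), for small $v$ the density $r(x,y)$ of two corners relative to $p\otimes p$ is at most a constant $C_0$. The conditional density of one side given another is also bounded.

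Define $T$ as before, with $\sigma$ in place of $\pi^v$. The last bound gives $\Prob(\sin\vartheta\le u)\le Cu$. By Eq.~(\ref{gegen}), and because $|P_j|<1$ on $(-1,1)$, we have $0\le\lambda_j\le\min(1-c,Cj^{-1/2})$ for $j\ge1$. The multiplicities are $O(j^{d-1})$, so some fixed power of $T$ halves the supremum norm of every function with mean zero. For such functions, uniformly in small $v$,
\begin{equation}
\|(1-T)^{-1}h\|_\infty\le C\|h\|_\infty.
\label{inverse}
\end{equation}

Put $a(x,x')=\tau^{-1}p^{\otimes2}\{P:(x,P),(x',P)\in\mathcal T_v\}$. Call a finite collection $X$ {\em $v$-spread} if $\sum_{x'\in X}a(x,x')\le11$ for every $x\in X$. This property passes to subsets. We have $0\le a\le1$ and $\int a(x,x')\,p(dx')\le C_0\tau$. For independent uniform points, Chernoff's bound therefore gives
\begin{equation}
\Prob(X\text{ is not }v\text{-spread})\le|X|\,(C_0\tau|X|)^{10}.
\label{spread}
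\end{equation}

We shall use Kahn's form of the Frankl--R\"odl--Pippenger theorem \cite{kahn}. It states that for every $\delta>0$ there is $\delta'>0$ with the following property. Suppose that the edges of a $3$-uniform hypergraph carry nonnegative weights, with total at most $1$ at each vertex and at most $\delta'$ at each pair of vertices. Then there is a matching whose size is at least $1-\delta$ times the sum of all the weights.

\medskip\noindent{\bf Lemma 2.} {\em There is $\alpha\in(0,1)$ such that for every $\delta>0$ some $D$ has the following property. Let $n$ be large and choose $v$ so that $\tau=D/n^2$. Let $L$ be a fixed nonempty $v$-spread collection of at most $\alpha n$ points, and let $R$ consist of $n$ new independent uniform points in each set.

(i) With probability $1-O(1/|L|)$, at least half of $L$ can be covered by disjoint triangles of $\mathcal T_v$, each with two corners in $R$.

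(ii) If $L$ is balanced then, with probability $1-O_\delta(1/n)$, disjoint triangles of $\mathcal T_v$ cover all but $\delta n$ points of $L\cup R$.}

\medskip\noindent{\em Proof.} Give weight $1/D$ to each triangle of $\mathcal T_v$ with one corner in $L$ and two in $R$. The {\em load} $t(y)$ of a point, or $t(y,y')$ of a pair, is the total weight of the triangles containing it. A point of $L$ has mean load $1$. A point of $R$ in set $b$, at position $y$, has mean load
\[
h_b(y)=\frac1n\sum_{x\in L\text{ not in set }b}r(x,y)\le C_0\alpha.
\]
We take $C_0\alpha\le1/2$. These are all the weights used for (i).

In (ii) the three functions $h_b$ have a common mean $\bar h$. Put $\varphi_b=(1-T)^{-1}(h_b-\bar h)$ and
\[
\psi(x)=1-\bar h-\sum_b\Big(\varphi_b(x_b)-\E_\sigma[\varphi_b(x_b)\mid\text{the other two corners}]\Big).
\]
Then $\E_\sigma[\psi\mid x_b]=1-h_b(x_b)$. By Eq.~(\ref{inverse}), $0\le\psi\le2$ if $\alpha$ is small. Give weight $\psi/D$ to each triangle of $\mathcal T_v$ inside $R$. Now every point has conditional mean load $1$.

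Let $W$ be the mean total weight. It is $|L|$ in (i) and $|L\cup R|/3$ in (ii). For a given pair, the number of third corners in $R$ is binomial with mean at most $C_0\tau n\le1$. A pair in $R$ that is conditioned to form a triangle with $x\in L$ has on average at most $\sum_{x'\in L}a(x,x')\le11$ third corners in $L$. Treating the two kinds of third corner separately gives
\[
\E\sum_{\{y,y'\}}t(y,y')^2\le CW/D.
\]
By the Efron--Stein inequality, the variances of the loads $t(y)$, given the position of $y$, also have mean sum at most $CW/D$.

At most $3W$ points have conditional mean load $1$. By the Cauchy--Schwarz inequality, they contribute at most $CW/\sqrt D$ to $\E\sum_y(t(y)-1)_+$. Any other point has conditional mean load $h\le1/2$, and then $(t(y)-1)_+\le(t(y)-h)^2$. So we can reduce all point loads to at most $1$ with a mean loss of weight at most $CW/\sqrt D$. Deleting the triangles that contain a pair of load above $D^{-1/2}$ loses at most $CW/\sqrt D$ more.

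Let $\nu$ be the largest number of disjoint triangles of the kinds used. For large $D$, Kahn's theorem makes $\E\nu/W$ as close to $1$ as we wish. Deleting a point lowers $\nu$ by at most one, and only the points of a fixed maximum matching can lower it. Hence $\Var\nu\le3\E\nu\le3W$, and Chebyshev's inequality gives both statements. \hfill$\square$

\medskip\noindent{\bf Lemma 3.} {\em Let $\gamma>2$ and let $\epsilon>0$ be small. There is a deterministic integer $r_N\le C\epsilon N$ with the following property. Take at most $N$ independent uniform points in each set, and let $L$ be a balanced collection of at most $\epsilon N$ of them, chosen as any function of these points. Add $r_N$ new independent uniform points to each set. With probability $1-o(1)$, $L$ and the new points can be completely matched with total energy at most $C(\epsilon N)^{1-2/\gamma}$.}

\medskip\noindent{\em Proof.} Fix $0<c<1-2/\gamma$. We proceed through the levels $\ell=2^{-j}\epsilon N$, $j\ge0$, as long as $\ell\ge N^c$. At the start of a level the current collection $L$ is balanced and has at most $\ell$ points. It lies in a sample, specified in advance, of $O_\epsilon(\ell)$ independent points.

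For $1\le i\le\lceil\log_2N\rceil$, take $n_i=\lceil3\ell/(\alpha i^2)\rceil$ new points in each set. In round $i$, use them and Lemma 2(i) to halve the uncovered part of $L$. This is allowed because $2^{1-i}\ell\le\alpha n_i$. Skip the remaining rounds once fewer than $N^c$ points of $L$ are uncovered. Set these points aside, together with at most $2N^c$ unused new points that make them balanced.

The other unused new points of all the rounds form a balanced collection of at most $18\ell/\alpha$ points. Apply Lemma 2(ii) to it with $n=\lceil18\ell/\alpha^2\rceil$ and $\delta=\alpha^2/40$. At most $\ell/2$ points remain. They are balanced, and they all lie among the $O(\ell)$ points introduced at this level. They form the next $L$. After the last level, set $L$ aside as well.

The total number of new points is deterministic and is $O(\epsilon N)$. Every application of Lemma 2 has $\tau=O(\ln^4N/\ell^2)$. By Eq.~(\ref{spread}), all the samples involved are spread with probability $1-o(1)$. There are $O(\ln^2N)$ applications, and each fails with probability $O(N^{-c})$.

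A triangle found using a new sample of size $n$ has $V\le Cn^{-2/\gamma}$. So the energy spent at one level is at most
\[
C\sum_i2^{-i}\ell\,(\ell/i^2)^{-2/\gamma}+C\ell^{1-2/\gamma}\le C'\ell^{1-2/\gamma}.
\]
Since $\gamma>2$, the sum over levels is $O((\epsilon N)^{1-2/\gamma})$. The $O(N^c\ln N)$ points set aside can be matched arbitrarily, at an energy of at most $2\pi$ per triangle. \hfill$\square$

\medskip\noindent{\em Proof of Theorem 2.} We first give the analogue of Lemma 3 for the link model, where no new points are needed. With probability $1-o(1)$, for every $\ell$, every choice of $\ell$ objects from each set contains a match of rank at most $4(N/\ell)^2\ln(eN/\ell)$. Indeed, the union bound for failure is $\sum_{\ell\le N}(eN/\ell)^{-\ell}=o(1)$. Since $\gamma>2$, greedy matching then covers any balanced collection of at most $\epsilon N$ objects at cost $o_\epsilon(1)N$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$. It also gives a full matching of cost $O(N)$.

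Measure energies on the sphere in units of $v_N$. By Theorem 1 and the Proposition, the optimum per match with cap $\lambda$ converges in both models to
\[
e_\lambda=\lambda-y_3\big((\lambda-\xi^{1/\gamma})_+\big).
\]
This is nondecreasing in $\lambda$, and its limit $e_\infty$ is finite by the greedy bound. It is positive because $y_3(w)\le\int w$, which gives $e_\lambda\ge\lambda-O(\lambda^{1+\gamma})$. Capping lowers the cost, so the uncapped optimum per match is at least $e_\infty-o(1)$.

For the upper bound, solve the capped problem on the first $N'=N-r_N$ points of each set. If $\lambda>3(e_\infty+1)/\epsilon$, then with probability $1-o(1)$ the matches that reach the cap contain at most $\epsilon N$ points. Rematch these points by Lemma 3. Since $v_{N'}/v_N\le1+C\epsilon$, the cost per match is at most $e_\infty+o_\epsilon(1)+o(1)$. The same argument, with greedy completion and $N'=N$, applies to the link model. This proves the first statement.

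For the second statement, put $\Psi(z,\hat\beta)=f_3(ze^{-\hat\beta\xi^{1/\gamma}})-\ln z$. In both models this is the limit of
\begin{equation}
\frac1N\ln\sum_Mz^{|M|-N}e^{-\hat\beta\,{\rm cost}(M)}.
\label{gc}
\end{equation}
It is nonincreasing in $z$ and at least $-\hat\beta e_\infty$. Its limit $\Psi(\hat\beta)$ as $z\to\infty$ is thus finite. It is also convex in $\hat\beta$, and hence continuous. Restricting Eq.~(\ref{gc}) to full matchings shows that $\Psi(\hat\beta)$ is an asymptotic upper bound for the quantity in the theorem.

For the lower bound, use Eq.~(\ref{gc}) on the first $N'$ points with $\hat\beta'=(1+C\epsilon)\hat\beta$, so that $\hat\beta'/v_{N'}\ge\hat\beta/v_N$. For $z\ge1$, the matchings that leave more than $\epsilon N$ points uncovered contribute at most $z^{-\epsilon N/3}$ times the sum at $z=1$. This is negligible when $z$ is a large constant. The other matchings therefore have total Boltzmann weight at least $\exp(N'\Psi(\hat\beta')-o(N))$.

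There are at most $(3e/\epsilon)^{\epsilon N}$ possible collections of uncovered points. Choose the one that carries the most weight, and complete it by Lemma 3, or greedily in the link model. The resulting full matchings have total weight at least $\exp\big(N[\Psi(\hat\beta)-o_\epsilon(1)-o(1)]\big)$. Letting $\epsilon\to0$ finishes the proof. \hfill$\square$

\section{Conclusions}

Under conditions (A)--(C), the correlations produced by site disorder have no effect on the grand canonical free energy of multi-index matching on the scale of the cheapest matches. The proof uses no property of the Gibbs states, so it holds whether or not replica symmetry is broken. If the freezing transition predicted in \cite{mmr} occurs in the link free energy for the corresponding cost, it also occurs for springs in a periodic box and for maximal triangles on a sphere. It then lies at a temperature of order $N^{-(m-1)/\gamma}$, which a calculation at fixed temperature such as that of \cite{dl} cannot reach.

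Two limitations remain. First, we have removed the cap only for maximal triangles with $d\ge6$. For $2\le d\le5$ the completion in Lemma 3 is too expensive, and for cases (a) and (c) we have no completion argument. In those cases the capped link value is proved only to be a lower bound on the uncapped optimum.

Second, condition (C) is a real restriction. It fails for $V=|x_1+x_2+x_3|^2$ on a torus of fixed dimension, because the product of plane waves $\prod_ae^{i{\bf k}\cdot x_a}$, at a microscopic wavelength, detects the rank of a match. The maximal quadratic potential of \cite{dl} imposes a center of mass condition of this kind and is not covered here. Whether homogeneous models with such a linear constraint also have the random link free energy is an open question.

\end{document}
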